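# The Price of Normality in Online Adaptive Inference for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-adaptive Thompson sampling (DATS) consults, in every round, an estimator with square-root propensity weights. The studentized errors of this estimator at different times are asymptotically jointly normal under every adaptive design with a propensity floor. We determine how small a standard error with this property can be.

Take Gaussian rewards with known variance, and let $\rho$ be the ratio of the largest to the smallest permitted propensity. We measure a procedure by its inflation: the worst-case large-sample ratio of its squared standard error to that of an iid sample of the same size. With at least $\rho$ equally spaced looks at the data, the least inflation for one arm's mean is $(1+o(1))\log^3\rho/(12\pi^2)$ as $\rho\to\infty$. The lower bound covers all procedures that are not told the design, including nonlinear and randomized ones, and an explicit algorithm attains it. We also find the dependence on the number of looks, and the finite-time price $(1+o(1))\log^3T/(12\pi^2)$ of exact joint normality over $T$ rounds with no floor.

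The square-root weights have inflation $(1+\sqrt\rho)^2/(4\sqrt\rho)$ in the limit of many looks, which is optimal among statistics with independent increments on a fixed clock. Finally, for the difference of two means among three or more arms, the least inflation is of order $\rho$, even with a single look.

## 1 Introduction

A multi-armed bandit algorithm uses past rewards to decide which arm to sample next. The number of observations of an arm therefore depends on their values, and the sample average can be biased and non-normal in large samples (Nie et al., 2018; Zhang et al., 2020). Two broad approaches recover normal inference.

The first constrains the algorithm. If the number of pulls is asymptotically deterministic, the studentized sample average is asymptotically normal (Lai and Wei, 1982). This fails for Thompson sampling with tied optimal arms (Han, 2026), and can be restored by adding optimism (Yan and Zhong, 2026).

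The second changes the estimator so that one formula works for a whole class of algorithms. Luedtke and van der Laan (2016) and Hadad et al. (2021) reweight doubly robust scores so that their total conditional variance is deterministic. Zhang et al. (2020) standardize batch by batch. Online debiasing (Deshpande et al., 2018; Khamaru et al., 2021) and adaptive linear estimating equations (Ying et al., 2023) need no propensities. For one arm's mean at the end of the experiment, the best of these lose roughly a logarithmic factor in variance.

Dimakopoulou, Ren and Zhou (2021) brought the second approach inside the experiment. Their algorithm, DATS, recomputes the Luedtke–van der Laan estimator in every round and uses it to sample arms, eliminate arms and stop. This raises a question that offline analysis does not. The error probability of a rule that reads a statistic many times depends on its *joint* law over time. For the estimator in DATS, that law is asymptotically Gaussian and does not depend on the design. But its variance can exceed the iid benchmark by a factor polynomial in the inverse propensity floor. How much of this loss is necessary?

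The lower bounds we know of address other questions. Khamaru et al. (2021) bound estimation error and interval length at one terminal time in adaptive linear regression. Chen and Andrews (2023) show that, without restrictions on the design, inference *conditional* on the realized design cannot improve on using the last batch. We find the price of unconditional joint normality, with its leading constant.

### 1.1 Our Contributions

Let $\rho$ be the ratio of the largest to the smallest permitted propensity. For DATS with $K$ arms and uniform exploration rate $\gamma$, it is of order $K/\gamma$. All statements below concern Gaussian rewards with known variance, and procedures that must work under every design respecting the floor.

First, we solve the problem for one arm's mean (Theorem 1). With $J$ equally spaced looks, put $L=\log\rho$ and $\ell=\min(\log J,L)$. The least variance inflation compatible with asymptotic joint normality is

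$$\big(1+O(\ell^{-1/2})\big)\,\frac{\ell^2(3L-2\ell)}{12\pi^2}.$$

A bounded number of looks thus costs $O(L)$, while frequent monitoring costs order $L^3$. The same argument gives an exact finite-time version with no floor (Corollary 1).

Second, we locate the estimator of DATS (Theorem 2). Its inflation is at most $(1+\sqrt\rho)^2/(4\sqrt\rho)$. As the number of looks grows, no statistic with independent increments on a fixed clock does better. So the improvement from $\sqrt\rho$ to $\log^3\rho$ requires giving up that structure.

Third, we show that there is no such improvement for comparisons (Theorem 3). With at least three arms, normal inference on the difference of two means has inflation of order $\rho$. In the worst case, no procedure beats by more than a constant factor the one that discards everything except the uniform exploration rounds.

Several ingredients come from earlier work.

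- Weighting the $n$-th pull by roughly $n^{-1/2}$ is as in Ying et al. (2023). Spending a fixed variance budget goes back to Fisher (1998) and is used by Hadad et al. (2021).
- Lemma 3(b) is in the spirit of a converse to the conditional error principle of Müller and Schäfer (2001).
- Lemma 1 combines the square-root factorization of the prefix-sum matrix (Fichtenberger et al., 2023) with dyadic blocking (Chan et al., 2011). Both come from private continual counting. Denisov et al. (2022) treat such mechanisms with adaptive inputs, and Neel and Roth (2018) use private counters to reduce bias in bandits.
- Testing a triangular matrix against the Hilbert matrix is due to Kwapień and Pełczyński (1970).

To our knowledge, the new steps are the proof that every jointly normal procedure faces such a factorization problem at all sample sizes at once, and the online procedure that turns a factorization into an exactly Gaussian error process.

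## 2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. In round $t$, an arm $a_t$ is drawn with probabilities $p_t=(p_{t,a})_a$, and the reward is $r_t=\mu_{a_t}+\xi_t$. Unless stated otherwise, the $\xi_t$ are independent $\mathcal N(0,1)$ variables, each independent of the past and of $a_t$. The history is $\mathcal H_t=(p_s,a_s,r_s)_{s\le t}$. We write $N_{t,a}$ and $\bar r_{t,a}$ for the number of pulls and the sample average of arm $a$, with $\bar r_{t,a}=0$ before its first pull. The letter $\pi$ always denotes the constant.

Fix $\gamma\in(0,1/2]$ and set

$$p_-=\frac\gamma K,\qquad p_+=1-\gamma+\frac\gamma K,\qquad \rho=\frac{p_+}{p_-}\ge3,\qquad L=\log\rho .$$

A *design* chooses $p_t$ as a measurable function of $\mathcal H_{t-1}$ and private randomness, subject to $p_{t,a}\ge p_-$ for every arm. Hence $p_{t,a}\le p_+$. DATS obeys this constraint until it eliminates an arm, and Remark 1 discusses elimination.

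The data are examined at $J$ *looks* $t_j=jT/J$, where $T$ is a multiple of $J$. The target is $\theta(\mu)=\mu_1$, except in Theorem 3. At look $j$, an *inference scheme* reports a real number $U_j$ and a number $S_j\ge0$, computed from $\mathcal H_{t_j}$ and its own independent randomness. They encode the estimate $\hat\theta_j=U_j/S_j$ and the standard error $\hat\sigma_j=1/S_j$. The studentized error is

$$Z_j=U_j-\theta(\mu)S_j ,$$

which equals $(\hat\theta_j-\theta(\mu))/\hat\sigma_j$ when $S_j>0$. The scheme may depend on $K,\gamma,J,T$, but it is not told the design.

A *sequence of experiments* consists of a design and a mean vector for each $T$, with the mean vectors bounded. Limits are taken as $T\to\infty$ with $K,\gamma,J$ fixed.

**Definition 1.** A scheme is *marginally normal* if $Z_j\Rightarrow\mathcal N(0,1)$ for every $j$ along every sequence of experiments. It is *jointly normal* if, in addition, every subsequential limit of $(Z_1,\dots,Z_J)$ is a Gaussian vector.

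The definition prescribes no covariance matrix, and does not assume that it is the same for different designs.

**Definition 2.** The *inflation* of a scheme is the infimum of the numbers $V$ such that, along every sequence of experiments,

$$\mathbb P\big(VS_j^2\ge N_{t_j,1}\text{ for all }j\big)\to1. \tag{1}$$

We write $V^*(J)$ for the infimum of the inflation over jointly normal schemes.

For $J\ge2$, define

$$\ell=\min(\log J,L),\qquad G(x,y)=\int_0^y\min(u,x)^2\,du,\qquad F=\frac{G(\ell,L)}{4\pi^2}=\frac{\ell^2(3L-2\ell)}{12\pi^2}.$$

The function $G$ is nondecreasing in each argument and homogeneous of degree three. Also $F\ge\ell^2L/(12\pi^2)$. In bounds involving $\ell$ and $L$, all implied constants are absolute.

### 2.1 Baseline: Square-Root Weights

DATS uses the adaptive doubly robust (ADR) estimator

$$\hat\mu_{t,a}=\frac{\sum_{s\le t}\sqrt{p_{s,a}}\,\hat\Gamma_{s,a}}{\sum_{s\le t}\sqrt{p_{s,a}}},\qquad \hat\Gamma_{s,a}=\bar r_{s-1,a}+\frac{\mathbf 1\{a_s=a\}}{p_{s,a}}(r_s-\bar r_{s-1,a}).$$

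We pair it with its known-variance standard error $\hat\sigma_{t,a}=\sqrt t/\sum_{s\le t}\sqrt{p_{s,a}}$. DATS itself uses a plug-in version, enlarged to encourage exploration. ADR belongs to the following class, which is modeled on inverse normal combination tests (Lehmacher and Wassmer, 1999).

**Definition 3.** A scheme is *incremental* if there are constants $0=\Lambda_0<\Lambda_1<\dots<\Lambda_J=1$ with the following property. Put $M_0=0$ and $M_j=\sqrt{\Lambda_j}Z_j$. Along every sequence of experiments, the conditional characteristic function of $M_j-M_{j-1}$, given $\mathcal H_{t_{j-1}}$ and the earlier reports, converges pointwise in probability to that of $\mathcal N(0,\Lambda_j-\Lambda_{j-1})$.

Every incremental scheme is jointly normal.

## 3 Covariance Spending

### 3.1 Motivation

ADR gives each round the same share of a variance budget. Suppose that an arm sits at the floor for a long time and then receives a short burst of pulls. The burst can hold most of the information, but it receives only a small share of the budget.

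Weighting by pull number avoids this. Let

$$w_n=\sqrt n-\sqrt{n-1}.$$

The first $N$ weights sum to $\sqrt N$, and their squares sum to about $\frac14\log N$. However, the covariance between two looks now depends on how many pulls preceded each. This is random, and it destroys joint normality.

We therefore budget an entire covariance matrix. A pull affects the looks through a step function whose jump time is chosen by the design. We reserve enough covariance for every possible jump time, and at each look we fill the unused part with Gaussian noise. The following lemma, proved in Supplement A.1, determines the reserve.

**Lemma 1.** For every $\beta\in(0,1/2]$ there are vectors $x_k,y_i$ $(i,k\ge1)$ in a Hilbert space such that

$$\langle x_k,y_i\rangle=\mathbf 1\{i\le k\},\qquad \|y_i\|\le1,\qquad \|x_k\|^2\le\frac{(2+\pi^{-1}\log k)^2}{1-\beta}+\frac{\log_2k}{\beta}.$$

### 3.2 Algorithm

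Take $\beta=1/(2+\sqrt\ell)$, $\delta=1/(6L)$ and $x_0=0$. For $1\le n\le T$ and $1\le j\le J$, define

$$d_n=\max\big(T/J,\lfloor\delta n\rfloor\big),\qquad k_{n,j}=\lfloor t_j/d_n\rfloor,\qquad \chi_{n,j}=\mathbf 1\{\delta^2p_-t_j<n\le t_j\}.$$

If the $n$-th pull of arm 1 occurs in round $\tau$, its weight at look $j$ is

$$\phi_{n,\tau}(j)=w_n\,\chi_{n,j}\,\mathbf 1\{\lceil\tau/d_n\rceil\le k_{n,j}\}.$$

Thus its arrival time is rounded up to a multiple of $d_n$, and a few of the earliest pulls are dropped. Note that $\phi_{n,\tau}(j)=0$ whenever $\tau>t_j$.

The budget is the deterministic $J\times J$ matrix

$$\Sigma=I+\sum_{n=1}^T\Sigma^{(n)},\qquad \Sigma^{(n)}_{jj'}=w_n^2\,\chi_{n,j}\chi_{n,j'}\,\langle x_{k_{n,j}},x_{k_{n,j'}}\rangle .$$

For $z\in\mathbb R^J$, we have $z^\top\phi_{n,\tau}=\big\langle w_n\sum_jz_j\chi_{n,j}x_{k_{n,j}},\,y_{\lceil\tau/d_n\rceil}\big\rangle$. The Cauchy–Schwarz inequality therefore gives

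$$\phi_{n,\tau}\phi_{n,\tau}^\top\preceq\Sigma^{(n)}\qquad\text{for every }\tau\ge1. \tag{2}$$

> **Algorithm 1: Covariance spending for arm 1**
>
> Initialize $A=B=0\in\mathbb R^J$ and $P=\Sigma$. For $t=1,\dots,T$:
>
> 1. *Data step.* If round $t$ is the $n$-th pull of arm 1, set $\phi=\phi_{n,t}$ and update $A\leftarrow A+r_t\phi$, $\ B\leftarrow B+\phi$, $\ P\leftarrow P-\phi\phi^\top$.
> 2. *Look step.* If $t=t_j$, let $\psi$ be the $j$-th column of $P$ divided by $\sqrt{P_{jj}}$. Draw a fresh $\zeta_j\sim\mathcal N(0,1)$ and update $A\leftarrow A+\zeta_j\psi$, $\ P\leftarrow P-\psi\psi^\top$. Report $U_j=A_j/\sqrt{\Sigma_{jj}}$ and $S_j=B_j/\sqrt{\Sigma_{jj}}$.

The algorithm does not use the logged propensities. Its properties are proved in Supplement A.2.

**Lemma 2.** Algorithm 1 is well defined. The following hold for every $T$, every $\mu$ and every design, even one that reads the earlier reports.

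(a) $(Z_1,\dots,Z_J)$ is exactly centered Gaussian, with covariances $\Sigma_{jj'}/\sqrt{\Sigma_{jj}\Sigma_{j'j'}}$.

(b) $B_j\ge\sqrt{(1-\delta)N_{t_j,1}}-\delta\sqrt{p_-t_j}$ at look $j$.

(c) $\Sigma_{jj}\le(1+O(\ell^{-1/2}))F$.

If the noise instead has a fixed law with mean zero, variance one and a finite third absolute moment, the scheme is still jointly normal in the sense of Definition 1.

## 4 Optimal Inflation Guarantees

Our main result is that Algorithm 1 cannot be improved to leading order.

**Theorem 1.** There is an absolute constant $C$ such that, for Gaussian noise and all $K\ge2$, $\gamma\in(0,1/2]$ and $J\ge2$,

$$(1-C\ell^{-1/2})\,F\ \le\ V^*(J)\ \le\ (1+C\ell^{-1/2})\,F .$$

In particular, $V^*(J)=(1+O(L^{-1/2}))L^3/(12\pi^2)$ uniformly over $J\ge\rho$.

The lower bound also holds for every marginally normal scheme whose crossing probabilities $\mathbb P(Z_j>c_j\text{ for some }j)$ at $\mu=0$ differ by $o(1)$ between any two sequences of designs, for each $c\in\mathbb R^J$.

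The last statement says that the price comes from calibrating monitoring rules without knowing the design. Allowing a non-Gaussian joint law does not reduce it.

The upper bound follows from Lemma 2. With probability tending to one, $N_{t_j,1}\ge p_-t_j/4$ for all $j$. On this event, part (b) gives $B_j\ge(1-3\delta)\sqrt{N_{t_j,1}}$. By part (c), the inflation is at most $(1-3\delta)^{-2}(1+O(\ell^{-1/2}))F$, and $(1-3\delta)^{-2}=1+O(1/L)$.

For the lower bound, we first turn normality into constraints on covariances. Let $m$ be a multiple of $J$, restrict $T$ to multiples of $m$, and divide the rounds into $m$ consecutive *cells* of length $b=T/m$. A *schedule* $D$ is a nonadaptive design with a fixed propensity vector $p^D_i$ on cell $i$. Define

$$X_{i,a}=b^{-1/2}\sum_{t\in\text{cell }i}\mathbf 1\{a_t=a\}\,r_t .$$

Under $D$ and $\mu=0$, these converge to independent $\mathcal N(0,p^D_{i,a})$ variables.

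Given a marginally normal scheme and finitely many schedules, pass to a subsequence along which $(Z,X)$ converges in law at $\mu=0$ under each schedule. Write $\mathbb E_D$ for expectation under the *limit* law. Every coordinate of this law is Gaussian, so all moments below exist.

**Lemma 3.** Let $\theta$ be linear in $\mu$, and let the scheme be marginally normal.

(a) If cell $i$ comes after look $j$, then $\mathbb E_D[Z_jX_{i,a}]=0$.

(b) If $D$ and $D'$ agree on cells $1,\dots,i$, then $\mathbb E_D[Z_jX_{i,a}]=\mathbb E_{D'}[Z_jX_{i,a}]$.

(c) Let $s\ge0$, and suppose that $\mathbb P(S_j\ge s\sqrt b)\to1$ under $D$ and $\mu=0$. Then, for every $v\in\mathbb R^K$ with $\theta(v)\ge0$,

$$\mathbb E_D\Big[Z_j\sum_{i,a}v_aX_{i,a}\Big]\ge s\,\theta(v).$$

(d) If the scheme is jointly normal, or satisfies the crossing condition of Theorem 1, then $\mathbb E_D[ZZ^\top]$ does not depend on $D$.

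The proof is in Supplement A.3. Part (b) is where adaptivity enters. It says that the effective weight of an observation cannot depend on propensities chosen later, however nonlinear the scheme is.

We also use a classical inequality. It follows from Parseval's identity, since $\sum_{d\ne0}e^{\mathrm idx}/d=\mathrm i(\pi-x)$ on $(0,2\pi)$.

**Lemma 4** (Hilbert's inequality; see Hardy et al., 1952). For real numbers $z_1,\dots,z_J$,

$$\sum_{i\in\mathbb Z}\Big(\sum_{j\ne i}\frac{z_j}{j-i}\Big)^2\le\pi^2\sum_jz_j^2 .$$

Now fix a scheme as in Theorem 1 and a number $V$ satisfying (1). Write $m=Jq$ and $\eta=\sqrt{m/\rho}$. The integer $q$ is chosen at the end.

**Step 1: a burst must be used at once.** For $0\le i<J$ and $1\le k\le(J-i)q$, let $D(i,k)$ give propensity $p_+$ to arm 1 on cells $iq+1,\dots,iq+k$, and to arm 2 on all other cells. All remaining propensities equal $p_-$. Let $D(i)=D(i,(J-i)q)$ be the schedule whose burst continues to the end, and set

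$$f(i,j,n)=p_+^{-1/2}\,\mathbb E_{D(i)}[Z_jX_{iq+n,1}],\qquad 1\le n\le(J-i)q .$$

By Lemma 3(a), $f(i,j,n)=0$ when $n>(j-i)q$.

Let $j>i$ and $k\le(j-i)q$. Under $D(i,k)$, the ratio $N_{t_j,1}/b$ converges in probability to a constant that is at least $kp_+$. By (1), Lemma 3(c) applies with any $s<\sqrt{kp_+/V}$. Taking $v$ to be the first basis vector gives

$$\mathbb E_{D(i,k)}\Big[Z_j\sum_{i'=1}^mX_{i',1}\Big]\ge\sqrt{kp_+/V}.$$

The sum over cells outside the burst has variance at most $mp_-$, so it contributes at most $\sqrt{mp_-}$. For cells inside the burst, Lemma 3(b) lets us replace $D(i,k)$ by $D(i)$. Hence

$$\sum_{n\le k}f(i,j,n)\ge\sqrt{k/V}-\eta\qquad\text{for }k\le(j-i)q. \tag{3}$$

**Step 2: combining all burst lengths.** For $1\le n\le m$, define

$$R_n=\frac1J\sum_{d=\lceil n/q\rceil}^J\frac{J+1-d}{d},\qquad u_n=w_nR_n,\qquad Q=\sum_{n\le m}u_n^2 .$$

The sequence $u_n$ is positive and nonincreasing, and $u_1=R_1$. Let

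$$Y_i=p_+^{-1/2}\sum_{n\le(J-i)q}u_nX_{iq+n,1},\qquad\text{so that}\quad \mathbb E_{D(i)}Y_i^2\le Q .$$

By (3), the partial sums of $f(i,j,n)-w_n/\sqrt V$ up to any $k\le(j-i)q$ are at least $-\eta$. Summation by parts against $u_n$ gives

$$\mathbb E_{D(i)}[Z_jY_i]\ge V^{-1/2}\sum_{n\le(j-i)q}u_nw_n-\eta R_1\quad(j>i),\qquad \mathbb E_{D(i)}[Z_jY_i]=0\quad(j\le i). \tag{4}$$

**Step 3: combining all starting times.** Let $W_i=\sum_{j\ne i}Z_j/(j-i)$. By Lemma 3(d), the second moment of $W_i$ is the same under every schedule. Lemma 4 therefore gives $\sum_{i=0}^{J-1}\mathbb E_{D(i)}W_i^2\le\pi^2J$. By the Cauchy–Schwarz inequality,

$$\sum_{i=0}^{J-1}\mathbb E_{D(i)}[W_iY_i]\le\pi J\sqrt Q .$$

On the other hand, exactly $J+1-d$ pairs $(i,j)$ have $j-i=d$, for each $1\le d\le J$. The terms with $j<i$ vanish by (4). So the same sum is at least

$$\sum_{d=1}^J\frac{J+1-d}{d}\Big(V^{-1/2}\sum_{n\le dq}u_nw_n-\eta R_1\Big)=J\big(V^{-1/2}Q-\eta R_1^2\big).$$

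Since $R_1\le\sqrt Q$, we conclude that

$$V\ge\frac{Q}{(\pi+\eta R_1)^2}. \tag{5}$$

**Step 4: evaluating the bound.** We have $R_1\le1+\log J$ and $w_n^2\ge1/(4n)$. Using $\lceil n/q\rceil\le2\max(1,n/q)$, we also have

$$R_n\ge\log\frac{J}{\lceil n/q\rceil}-1\ge\min\Big(\log J,\log\frac mn\Big)-2 .$$

Compare the resulting decreasing sum with an integral, and use $(x-2)_+^2\ge x^2-4x$ for $x\ge0$. This gives

$$Q\ge\frac14\int_0^{\log m}\big(\min(u,\log J)-2\big)_+^2\,du\ge\frac14G(\log J,\log m)-\log J\,\log m. \tag{6}$$

We may assume that $L$ exceeds a large absolute constant, since otherwise the lower bound is vacuous for large $C$. Put

$$m_0=\rho/L^4,\qquad J'=\min(J,\lfloor m_0\rfloor),\qquad q=\lfloor m_0/J'\rfloor .$$

The first $J'$ reports form a scheme with $J'$ equally spaced looks and horizon $J'T/J$. It satisfies the same hypotheses with the same $V$. Apply (5) and (6) to it, with $m=J'q\in[m_0/2,m_0]$.

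Then $\eta\le L^{-2}$, so $\eta R_1=O(1/L)$. With $\varepsilon=(4\log L+\log2)/L$, we have

$$(1-\varepsilon)\ell\le\log J'\le\ell,\qquad (1-\varepsilon)L\le\log m\le L .$$

Monotonicity and homogeneity of $G$ give $Q\ge(1-\varepsilon)^3\pi^2F-\ell L$. Therefore

$$V\ge\Big(1-O\Big(\frac1\ell+\frac{\log L}{L}\Big)\Big)F .$$

This proves Theorem 1. ∎

The same proof gives a finite-time result. It needs no floor, so it covers ordinary Thompson sampling and deterministic algorithms such as UCB.

**Corollary 1.** Let $T\ge3$, let the noise be Gaussian, allow arbitrary propensities in $[0,1]$, and place a look in every round. Let $V_T^*$ be the infimum of the $V$ for which some scheme has both of the following properties under every design and every $\mu$:

- $(Z_1,\dots,Z_T)$ is exactly a Gaussian vector with standard marginals.
- $VS_t^2\ge N_{t,1}$ for all $t$, almost surely.

Then

$$V_T^*=\big(1+O(\log^{-1/2}T)\big)\frac{\log^3T}{12\pi^2}.$$

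*Proof.* Run Algorithm 1 with $p_-=0$, $J=T$ and $\ell=L=\log T$. Supplement A.2 proves Lemma 2(a)–(c) in this case too. Part (b) now reads $B_t^2\ge(1-\delta)N_{t,1}$, which gives the upper bound.

For the lower bound, take $p_-=0$, $p_+=1$, $b=q=1$ and $m=J=T$. Under a schedule $D(i,k)$, each $X_{i',1}$ is exactly standard normal or zero. The proof of Lemma 3 then applies without taking limits. So (5) holds with $\eta=0$, and (6) gives $Q\ge\frac1{12}\log^3T-\log^2T$. ∎

We next compare this with the estimator of DATS. Define

$$\kappa=\frac{(1+\sqrt\rho)^2}{4\sqrt\rho},\qquad \kappa_J=\max_{x\in\{0,1/J,\dots,1\}}\frac{1+(\rho-1)x}{\big(1+(\sqrt\rho-1)x\big)^2}.$$

**Theorem 2.** For Gaussian noise and every $J\ge1$, ADR is incremental and has inflation at most $\kappa$. Every incremental scheme has inflation at least $\kappa_J$, and $\kappa_J\to\kappa$ as $J\to\infty$.

Finally, DATS eliminates arms by pairwise comparisons. For the target $\theta(\mu)=\mu_1-\mu_2$, define inflation by replacing $N_{t_j,1}$ in (1) with the iid benchmark $(1/N_{t_j,1}+1/N_{t_j,2})^{-1}$.

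**Theorem 3.** Let $K\ge3$ and $J\ge1$, with Gaussian noise. Every marginally normal scheme for $\mu_1-\mu_2$ has inflation at least $(\rho+1)/15$. There is a jointly normal scheme with inflation at most $(\rho+1)/2$.

Theorems 2 and 3 are proved in Supplements A.4 and A.5.

By Theorem 2, the estimate $\hat\mu_{t,1}-\hat\mu_{t,2}$ with standard error $(\hat\sigma_{t,1}^2+\hat\sigma_{t,2}^2)^{1/2}$ has inflation at most $\kappa$. This is less than $(\rho+1)/15$ when $\rho\ge30$. So for $K\ge3$ and $\rho\ge30$, this comparison statistic fails to be asymptotically standard normal along some sequence of experiments. No correction of the estimate can repair it while keeping that standard error.

For example, the six-arm experiment of Dimakopoulou et al. (2021) uses $\gamma=0.01$, so $\rho=595$. There $\kappa\approx6.6$, whereas normal inference on a difference requires inflation above $39$.

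**Remark 1 (the hard designs can have low regret).** Add to any design the rule that discards arm $a$ once

$$\bar r_{t,a}+3\sqrt{\log T/N_{t,a}}<\bar r_{t,a'}-3\sqrt{\log T/N_{t,a'}}$$

for a remaining arm $a'$. Pass its propensity to the remaining arms.

Fix $K$ and $\gamma$. With probability $1-O(1/T)$, every sample average is within $2\sqrt{\log T/N_{t,a}}$ of its mean, and every remaining arm has $N_{t,a}\ge p_-t/2$ once $t\ge16\log T/p_-$. On this event the best arm survives and the remaining gaps are $O(\sqrt{\log T/t})$. For bounded means, the expected regret is therefore $O(\sqrt{T\log T})$, the rate in $T$ stated for DATS.

On the same event, for large $T$, nothing is discarded when $\mu=O(T^{-1/2})$. These are the only means used in the lower bounds of Theorems 1–3. Those bounds therefore persist if normality and (1) are required only for these low-regret algorithms.

## 5 Conclusion

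For Gaussian rewards, the square-root weights of DATS are optimal among incremental statistics in the limit of many looks. Outside that class, their inflation for one arm can be reduced from order $\sqrt\rho$ to $(1+o(1))\log^3\rho/(12\pi^2)$, and no further under frequent monitoring. For differences among three or more arms, the price of normality is linear in $\rho$.

The lower bounds concern exact normality, in the limit or at finite $T$, over a class of designs. They do not apply to a procedure tailored to one known algorithm, to a fixed tolerance for approximation error, or to conservative confidence sequences (Howard et al., 2021). We have assumed known variance, and have not treated differences when $K=2$. The lower-order terms of Algorithm 1 are not optimized, and we do not claim that it beats ADR at moderate $\rho$.

---

# Supplemental Material

## A Supplementary Proofs

### A.1 Proof of Lemma 1

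Let $c_s=4^{-s}\binom{2s}{s}$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{s=0}^nc_sc_{n-s}=1$ for all $n\ge0$. Wallis' inequality gives $c_s^2\le1/(\pi s)$ for $s\ge1$.

For $\nu\ge0$, let $I_\nu=\{2^\nu,\dots,2^{\nu+1}-1\}$ and

$$\alpha_\nu=\sum_{0\le s<2^\nu}c_s^2\le2+\pi^{-1}\log2^\nu .$$

Take orthonormal vectors $g_s$ $(s\ge1)$ and $g'_\nu$ $(\nu\ge0)$. For $i,k\in I_\nu$, define

$$y_i=\sqrt{\frac{1-\beta}{\alpha_\nu}}\sum_{s\in I_\nu,\ s\ge i}c_{s-i}\,g_s+\sqrt\beta\,g'_\nu,\qquad x_k=\sqrt{\frac{\alpha_\nu}{1-\beta}}\sum_{s\in I_\nu,\ s\le k}c_{k-s}\,g_s+\frac1{\sqrt\beta}\sum_{\nu'<\nu}g'_{\nu'} .$$

If $i$ and $k$ lie in the same block, the convolution identity gives $\langle x_k,y_i\rangle=\mathbf 1\{i\le k\}$. If they lie in different blocks, only the $g'$ terms contribute, with the same result. Finally, $\|y_i\|^2\le1$ and $\|x_k\|^2\le\alpha_\nu^2/(1-\beta)+\nu/\beta$, where $2^\nu\le k$. ∎

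### A.2 Proof of Lemma 2

**The budget is never overspent.** Put $t_0=0$. Let $e_j$ be the $j$-th basis vector of $\mathbb R^J$, and let $I_{>j}=\sum_{j'>j}e_{j'}e_{j'}^\top$. We claim that, after $n$ data steps and $j$ look steps, the first $j$ rows and columns of $P$ vanish and

$$P\succeq I_{>j}+\sum_{n'=n+1}^T\phi_{n',\tau_{n'}}\phi_{n',\tau_{n'}}^\top\qquad\text{for every choice of integers }\tau_{n'}>t_j. \tag{7}$$

Initially this follows from (2). A data step occurs in a round $t>t_j$. Taking $\tau_{n+1}=t$ and subtracting that term shows that (7) is preserved. The first $j$ rows and columns stay zero because $\phi_{n+1,t}$ vanishes in those coordinates.

Now consider look $j+1$. By (7), $P_{j+1,j+1}\ge1$, so $\psi$ is well defined. Choose any times $\tau_{n'}>t_{j+1}$ and let

$$E=I_{>j+1}+\sum_{n'>n}\phi_{n',\tau_{n'}}\phi_{n',\tau_{n'}}^\top .$$

Then $P\succeq E$ and $Ee_{j+1}=0$. For every $z\in\mathbb R^J$,

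$$z^\top(P-\psi\psi^\top)z=\min_{s\in\mathbb R}\,(z+se_{j+1})^\top P(z+se_{j+1})\ge z^\top Ez .$$

This is (7) for $j+1$. The update makes row and column $j+1$ zero, and $\psi$ vanishes in its first $j$ coordinates. The claim follows.

In particular, $A_j$ and $B_j$ do not change after look $j$, and $P=0$ at the end.

**Part (a).** List the $T$ rounds and $J$ look steps in their order of execution. At the end,

$$A-\mu_1B=\sum_{k=1}^{T+J}v_k\epsilon_k,\qquad \sum_{k=1}^{T+J}v_kv_k^\top=\Sigma .$$

Here $(v_k,\epsilon_k)$ is $(\phi,\xi_t)$ when arm 1 is pulled, $(0,\xi_t)$ in other rounds, and $(\psi,\zeta_j)$ at a look. We reveal each arm before its reward. Then $v_k$ is known before $\epsilon_k$ is drawn, and $\epsilon_k$ is independent of everything revealed earlier.

For $z\in\mathbb R^J$, let

$$\mathcal E_k=\exp\Big(\sum_{k'\le k}\big(\mathrm i\,z^\top v_{k'}\epsilon_{k'}+\tfrac12(z^\top v_{k'})^2\big)\Big).$$

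Its modulus is at most $e^{z^\top\Sigma z/2}$, and for Gaussian noise it is a martingale. Thus $\mathbb E\mathcal E_{T+J}=1$, which says that $A-\mu_1B\sim\mathcal N(0,\Sigma)$. This proves (a).

**Other noise laws.** The characteristic function $\varphi$ of the noise satisfies $|\varphi(x)-e^{-x^2/2}|\le C'|x|^3$, where $C'$ depends on its third absolute moment. A data step therefore changes $\mathbb E\mathcal E_k$ by at most $C'e^{z^\top\Sigma z/2}\,\mathbb E|z^\top v_k|^3$. A look step does not change it.

Fix $J$ and $p_->0$. Every nonzero data weight has $n>\delta^2p_-T/J$, so it is $O(T^{-1/2})$. Also $\Sigma$ is bounded in $T$ by part (c). Hence $\mathbb E\mathcal E_{T+J}=1+O(T^{-1/2})$, uniformly over designs, means and bounded $z$. Since $\Sigma_{jj}\ge1$, joint normality follows.

**Part (b).** Write $N=N_{t_j,1}$, and let $\tau_n$ be the round of the $n$-th pull. We show that every $n\le\lceil(1-\delta)N\rceil$ satisfies $\lceil\tau_n/d_n\rceil\le k_{n,j}$. Equivalently, $[\tau_n,t_j]$ contains a multiple of $d_n$.

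If $d_n=T/J$, then $t_j$ is such a multiple. Otherwise $d_n=\lfloor\delta n\rfloor$, and

$$t_j-\tau_n\ge N-n\ge\lfloor\delta N\rfloor\ge d_n .$$

The weights of these pulls sum to at least $\sqrt{(1-\delta)N}$. Those removed by $\chi_{n,j}$ sum to at most $\delta\sqrt{p_-t_j}$. This proves (b).

**Part (c).** Put $L'=\log(4/(\delta^3p_-))$. In the setting of Corollary 1, put $L'=\log(2T/\delta)$ instead. In both cases $L\le L'\le L+O(\log 2L)$, where the first case uses $\rho\le1/p_-\le2\rho$.

Since $d_n\ge\delta n/2$, whenever $\chi_{n,j}=1$ we have

$$0\le\log k_{n,j}\le\min\Big(\log J,\log\frac{2t_j}{\delta n}\Big)\le\min(\log J,L')\le\frac{L'}{L}\,\ell=O(\ell).$$

Lemma 1 with $\beta=1/(2+\sqrt\ell)$ then gives

$$\|x_{k_{n,j}}\|^2\le\frac1{\pi^2}\min\Big(\log J,\log\frac{2t_j}{\delta n}\Big)^2+O(\ell^{3/2}).$$

The term $n=1$, if present, contributes $O(\ell^2)$ to $\Sigma_{jj}$. For $n\ge2$, the Cauchy–Schwarz inequality gives $w_n^2\le\frac14\int_{n-1}^n dx/x$. The substitution $u=\log(2t_j/(\delta x))$ maps the intervals $[n-1,n]$ with $n\ge2$ and $\chi_{n,j}=1$ into $[0,L']$. Therefore

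$$\Sigma_{jj}\le\frac{G(\log J,L')}{4\pi^2}+O(\ell^{3/2}L)\le\Big(\frac{L'}{L}\Big)^3F+O(\ell^{3/2}L)=\big(1+O(\ell^{-1/2})\big)F .$$

∎

### A.3 Proof of Lemma 3

Write $\mathbb E^T_D$ for expectation at horizon $T$ under $D$ and $\mu=0$.

**(a)** Under a schedule, a cell after look $j$ is independent of $\mathcal H_{t_j}$ and of the scheme's randomness. Independence passes to the limit, where both variables are centered.

**(b)** The history $\mathcal H_{ib}$ has the same law under $D$ and $D'$. For a bounded continuous $g$, define the following function of that history:

$$\Delta_T=\mathbb E^T_D[g(Z_j)\mid\mathcal H_{ib}]-\mathbb E^T_{D'}[g(Z_j)\mid\mathcal H_{ib}].$$

Consider the design that follows the common schedule through cell $i$, and then continues with $D$ if $\Delta_T>0$ and with $D'$ otherwise. Under it, the expectation of $g(Z_j)$ is

$$\mathbb E^T_{D'}g(Z_j)+\mathbb E(\Delta_T)_+ .$$

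By marginal normality, this expectation and $\mathbb E^T_{D'}g(Z_j)$ have the same limit. So $\mathbb E(\Delta_T)_+\to0$. Replacing $g$ by $-g$ gives $\mathbb E|\Delta_T|\to0$.

Since $X_{i,a}$ is a function of $\mathcal H_{ib}$, it follows that

$$\mathbb E_D[g(Z_j)\tilde g(X_{i,a})]=\mathbb E_{D'}[g(Z_j)\tilde g(X_{i,a})]$$

for all bounded continuous $g$ and $\tilde g$. Thus $(Z_j,X_{i,a})$ has the same limit law under both schedules.

**(c)** Let $Y=\sum_{i,a}v_aX_{i,a}$, whose limit is $\mathcal N(0,\omega)$ with $\omega=\sum_{i,a}v_a^2p^D_{i,a}$. Fix $h>0$. Under $D$, the likelihood ratio of $\mu=hv/\sqrt b$ against $\mu=0$ is

$$\exp\Big(hY-\frac{h^2}{2b}\sum_av_a^2N_{T,a}\Big).$$

Under $\mu=0$ we have $U_j=Z_j$. The likelihood ratio converges jointly with $U_j$ to $e^{hY-h^2\omega/2}$, which has mean one.

Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6) now give two conclusions. The alternatives are contiguous to the null. Under them, $U_j$ converges to the law

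$$\mathcal L_h(\cdot)=\mathbb E_D\big[\mathbf 1\{Z_j\in\cdot\}\,e^{hY-h^2\omega/2}\big].$$

Under the alternatives, $U_j-h\theta(v)S_j/\sqrt b\Rightarrow\mathcal N(0,1)$ by marginal normality. By contiguity, $S_j\ge s\sqrt b$ with probability tending to one. Hence $\mathcal L_h$ stochastically dominates $\mathcal N(hs\theta(v),1)$. It has a finite mean by the Cauchy–Schwarz inequality, so

$$\mathbb E_D\big[Z_je^{hY-h^2\omega/2}\big]\ge hs\,\theta(v).$$

Subtract $\mathbb E_DZ_j=0$, divide by $h$ and let $h\downarrow0$. Dominated convergence applies because $Z_j$ and $Y$ are each Gaussian. We obtain $\mathbb E_D[Z_jY]\ge s\theta(v)$.

**(d)** Suppose that the scheme is jointly normal. Consider the design that follows $D$ or $D'$ according to a private fair coin. Under it, $z^\top Z$ converges to an equal mixture of $\mathcal N(0,\sigma_1^2)$ and $\mathcal N(0,\sigma_2^2)$, where $\sigma_1^2=\mathbb E_D(z^\top Z)^2$ and $\sigma_2^2=\mathbb E_{D'}(z^\top Z)^2$.

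This mixture must be Gaussian. Comparing fourth moments gives

$$\tfrac12(\sigma_1^4+\sigma_2^4)=\tfrac14(\sigma_1^2+\sigma_2^2)^2,$$

so $\sigma_1=\sigma_2$. As $z$ is arbitrary, the covariance matrices agree.

Under the crossing condition instead, the joint distribution functions of $Z$ under $D$ and $D'$ differ by $o(1)$. Their limits are continuous because the marginals are. So the limit laws, and hence their second moments, agree. ∎

### A.4 Proof of Theorem 2

**ADR is incremental.** We drop the arm index. With $\Lambda_j=j/J$, we have $M_j=T^{-1/2}\sum_{t\le t_j}\sqrt{p_t}(\hat\Gamma_t-\mu_1)$, and

$$\sqrt{p_t}(\hat\Gamma_t-\mu_1)=\frac{\mathbf 1\{a_t=1\}\,\xi_t}{\sqrt{p_t}}+\sqrt{p_t}\Big(1-\frac{\mathbf 1\{a_t=1\}}{p_t}\Big)(\bar r_{t-1}-\mu_1).$$

Both terms are martingale differences. The second has conditional variance at most $(\bar r_{t-1}-\mu_1)^2$.

Represent the noises of successive pulls of arm 1 as an infinite iid sequence, with running averages $\bar\xi_n$. Doob's inequality for this reverse martingale gives $\mathbb E\sup_{n\ge n_0}\bar\xi_n^2\le4/n_0$. Hence

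$$\mathbb E(\bar r_t-\mu_1)^2\le\frac{8}{p_-t}+\mathbb E\Big[\big(\mu_1^2+\sup_n\bar\xi_n^2\big)\mathbf 1\{N_t<p_-t/2\}\Big].$$

The count $N_t$ stochastically dominates a Binomial$(t,p_-)$ variable. So the right side tends to zero as $t\to\infty$, uniformly over designs and bounded means. The second terms therefore contribute $o(1)$ to $M_j$ in mean square.

The first terms have conditional mean zero, conditional variance one and uniformly bounded conditional third absolute moments. After division by $\sqrt T$, each has conditional characteristic function $e^{-z^2/(2T)}+O(T^{-3/2})$ at any fixed $z$. Iterating over the $T/J$ rounds between two looks proves that ADR is incremental.

**Its inflation.** This is Kantorovich's inequality. For $x\in[\sqrt{p_-},\sqrt{p_+}]$, we have $x^2\le(\sqrt{p_-}+\sqrt{p_+})x-\sqrt{p_-p_+}$. With $\bar x=t^{-1}\sum_{s\le t}\sqrt{p_s}$, averaging gives

$$\frac1t\sum_{s\le t}p_s\le(\sqrt{p_-}+\sqrt{p_+})\bar x-\sqrt{p_-p_+}\le\kappa\bar x^2 .$$

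At $t=t_j$, we have $S_j^2=t\bar x^2$, and $N_t/\sum_{s\le t}p_s\to1$ in probability. So (1) holds for every $V>\kappa$.

**The lower bound.** Take an incremental scheme and a number $V$ satisfying (1). Let $m=J$ and $\lambda_i=\Lambda_i-\Lambda_{i-1}$. Consider a schedule $D$ that gives arm 1 propensity $p_i$ on cell $i$.

In the limit, $X_{i,1}$ is uncorrelated with $M_j-M_{j-1}$ for $j<i$ by Lemma 3(a), and for $j>i$ by Definition 3. Since $Z_J=M_J$,

$$\mathbb E_D[Z_JX_{i,1}]=\mathbb E_D[(M_i-M_{i-1})X_{i,1}]\le\sqrt{\lambda_ip_i}.$$

Lemma 3(c) now gives $\big(\sum_ip_i/V\big)^{1/2}\le\sum_i\sqrt{\lambda_ip_i}$.

Choose $p_i=p_+$ on the $k$ cells with the smallest $\lambda_i$, and $p_i=p_-$ elsewhere. The two sequences are oppositely ordered. By Chebyshev's sum inequality and $\sum_i\lambda_i=1$,

$$\sum_i\sqrt{\lambda_ip_i}\le\frac1J\sum_i\sqrt{\lambda_i}\sum_i\sqrt{p_i}\le J^{-1/2}\sum_i\sqrt{p_i}.$$

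Thus $V\ge J\sum_ip_i/(\sum_i\sqrt{p_i})^2$. This is the ratio in the definition of $\kappa_J$ at $x=k/J$, so $V\ge\kappa_J$.

That ratio is continuous in $x$, is at most $\kappa$ by Kantorovich's inequality, and equals $\kappa$ at $x=1/(1+\sqrt\rho)$. Hence $\kappa_J\to\kappa$. ∎

### A.5 Proof of Theorem 3

**The lower bound.** Keep only the final report, so that $J=1$, and take $m=2$. Let $V$ satisfy the version of (1) for the difference. Consider two schedules. Both give $p_+$ to arm 1 in the first cell. In the second cell, $D$ gives $p_+$ to arm 2, while $D'$ gives it to arm 3. All other propensities equal $p_-$.

Shifting $\mu_1$ and $\mu_2$ equally leaves $\theta$ unchanged. Lemma 3(c) with $s=0$ and $v=\pm(1,1,0,\dots,0)$ gives

$$\mathbb E_{D'}\big[Z_1(X_{1,1}+X_{1,2}+X_{2,1}+X_{2,2})\big]=0 .$$

Under $D'$, the last three $X$ variables are independent with variance $p_-$. So $\mathbb E_{D'}[Z_1X_{1,1}]\le\sqrt{3p_-}$. By Lemma 3(b), the same bound holds under $D$.

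Under $D$, the benchmark $(1/N_{T,1}+1/N_{T,2})^{-1}$, divided by $b$, converges in probability to $(p_++p_-)/2$. Lemma 3(c) with $v=(1,0,\dots,0)$ gives

$$\sqrt{\frac{p_++p_-}{2V}}\le\mathbb E_D[Z_1(X_{1,1}+X_{2,1})]\le(\sqrt3+1)\sqrt{p_-}.$$

Hence $V\ge(\rho+1)/(8+4\sqrt3)\ge(\rho+1)/15$.

**The upper bound.** When $a_t\in\{1,2\}$, retain the observation with probability $p_-/p_{t,a_t}$. Given the past, each round then yields a retained observation of arm 1 with probability $p_-$, and one of arm 2 with probability $p_-$. So the retained data are iid across rounds, with a law that does not depend on the design.

At look $j$, report the difference of the two retained sample averages, with $S_j^2=p_-t_j/2$. Take an empty average to be zero. The multivariate central limit theorem and Slutsky's lemma give joint normality.

Since $p_{t,1}+p_{t,2}\le p_++p_-$,

$$\Big(\frac1{N_{t_j,1}}+\frac1{N_{t_j,2}}\Big)^{-1}\le\frac{N_{t_j,1}+N_{t_j,2}}4\le\frac{(p_++p_-)\,t_j}{4}+o_{\mathbb P}(T).$$

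Dividing by $S_j^2$ shows that the inflation is at most $(\rho+1)/2$. ∎
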